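# Optimality and a sharp threshold for the observed indegree baseline in causal structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The observed indegree predictor (OIP) is a baseline for causal structure learning on interventional data. It scores a candidate edge by how often its target responded to the available interventions. Richter, Bhamidi and Mukherjee proved that its expected AUC exceeds 1/2 on a subset of the unobserved edges, for a class of random graphs with independent columns. They left the extension to all unobserved edges open. We settle this question for a larger class of models. The extension holds on average over the graph, and after a change of tie-breaking the OIP is optimal among all graph-based predictors. Conditionally on the unobserved edges, it holds throughout the class exactly when two edge densities agree. We then dispense with the random graph model. For every directed graph with randomly chosen interventions, we bound the expected AUC from below in terms of the mean indegree $d$ and the Gini coefficient $\gamma$ of the indegrees. When $d$ is large and a vanishing fraction of nodes is intervened upon, the worst-case threshold for beating the random baseline is $\gamma^2d=1/3$. This constant is sharp, even for acyclic, transitively closed graphs.

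**Keywords** Causal structure learning · Interventional data · Baselines · AUC · Schur convexity · Gini coefficient

## 1 Introduction

Methods for causal structure learning (CSL) are often assessed by how well they predict the effects of held-out interventions. A standard summary is the area under the ROC curve (AUC), which is compared with the value 1/2 of random guessing. Richter et al. (2023) argued that this comparison is too lenient, because the available interventions already reveal part of the graph. They proposed *graph-based predictors* (GBPs), which use only the revealed part. The simplest is the *observed indegree predictor* (OIP), and on their yeast data it outperformed several CSL methods.

Their main result, Theorem 3.5, shows that the OIP beats random guessing in expectation. It omits all edges pointing to intervened nodes, and their Remark 3.6 poses the inclusion of these edges as an open problem. It gives no bound on the advantage and no comparison with other GBPs. It also requires the columns of the edge matrix to be independent, which excludes the transitively closed graphs used in their simulations.

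Related baselines appear in several fields. Yuan et al. (2026) find empirically that the same response-frequency score can match or exceed language-model predictors of perturbation effects. In link prediction, Aiyappa et al. (2024) compute the AUC of a degree-based score for log-normal and power-law degree distributions, and Ghasemian et al. (2020) calculate optimal AUCs in specified generative models. Wu et al. (2018) study prediction from randomly sampled rows by low-rank methods. To our knowledge, Theorem 3.5 of Richter et al. has remained the strongest guarantee for the OIP.

Our arguments draw on some classical ideas. Ranking by posterior probability is known to maximize the AUC (see Clémençon et al. 2008). The transposition argument in Lemma A.1 comes from the theory of ranking procedures (Eaton 1967; Hollander et al. 1977). Parker et al. (2007) showed that splitting a fixed data set can push held-out AUCs below 1/2, and a related negative dependence creates our threshold. To find its constant we adapt the rank argument behind Glasser's (1962) inequality between mean difference and standard deviation.

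We obtain the following results.

- *Optimality on all unobserved edges.* Under a weaker assumption that allows dependent columns, the OIP beats random guessing on the full set of unobserved edges. A smoothed version maximizes the expected AUC among all GBPs (Theorem 3.4).
- *An exact conditional statement.* We characterize the realizations of the unobserved edges for which the conditional guarantee extends. Discarding one observation from some columns removes the obstruction (Theorem 3.6).
- *A guarantee for arbitrary graphs.* For randomly chosen interventions we prove a finite-sample bound with no model for the graph (Theorem 3.7). We also find the exact asymptotic worst case (Theorem 3.8).
- *Transitive closures.* We compute the limiting AUC in the simulation model of Richter et al. and show that it exceeds 1/2 (Proposition 4.1).

Section 2 fixes notation and recalls the known guarantee. Section 3 states the main results, Sect. 4 treats transitive closures, and Sect. 5 discusses limitations. All proofs are in Appendix A.

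## 2 Notation and background

We work in the set-up of Richter et al. (2023).

### 2.1 Notation and basic definitions

Let $G$ be a directed graph on $\{1,\dots,p\}$ with edge matrix $E$. Diagonal entries are ignored throughout. Interventions are available on a set $\mathcal I$ of $n\ge2$ nodes, and $m=p-n\ge2$. The rows in $\mathcal I$ form the observed part $E_X$. The other rows form the unobserved part $E_Y$, whose index set $S_2$ has $N=m(p-1)$ elements.

Column $a$ has $n_a$ observed and $m_a$ unobserved entries, where
$$
(n_a,m_a)=\begin{cases}(n-1,\,m)&a\in\mathcal I,\\ (n,\,m-1)&a\notin\mathcal I.\end{cases}
$$
Let $x_a$ and $y_a$ count the observed and unobserved edges in this column. The indegree of $a$ is $d_a=x_a+y_a$, and $K=\sum_a y_a$ is the number of unobserved edges.

**Definition 2.1** (Richter et al. 2023) A *GBP* is a map $\Theta$ from $E_X$ to scores in $[0,1]^{S_2}$. The *OIP* gives every unobserved entry of column $a$ the score $R_a=x_a/n_a$.

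The Wilcoxon–Mann–Whitney formula (Hanley and McNeil 1982) can be written as
$$
AUC(\Theta)=\frac12+\frac{T}{2K(N-K)},\qquad
T=\sum_{\{e,e'\}\subset S_2}(E[e]-E[e'])\operatorname{sgn}(\Theta[e]-\Theta[e']).\tag{2.1}
$$
We set $AUC=1/2$ if $K\in\{0,N\}$. For the OIP,
$$
T=\sum_{a<b}T_{ab},\qquad T_{ab}=(m_by_a-m_ay_b)\operatorname{sgn}(R_a-R_b).\tag{2.2}
$$
The same formula holds for any score that is constant on columns.

### 2.2 The known guarantee

**Theorem 2.2** (Richter et al. 2023, Theorem 3.5) *Let the columns of $E$ be independent, with all entries Bernoulli$(q)$ for some $q\in(0,1)$. Suppose that the covariance of two entries of a column, given any $J\ge0$ other entries of that column, is positive and depends only on $J$ and the number of edges among them. If $y_a$ is not constant on $\mathcal I^c$, then the AUC of the OIP, restricted to the columns in $\mathcal I^c$, has conditional expectation greater than $1/2$ given $E_Y$.*

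They verify these hypotheses for *latent network models*. In such a model, $z_1,\dots,z_p$ are drawn independently from a non-degenerate law on $(0,1)$, and the entries of column $a$ are then independent Bernoulli$(z_a)$ variables.

## 3 Construction and theory

In Sects. 3.1 and 3.2 the graph is random and $\mathcal I$ is fixed. In Sect. 3.3 the graph is fixed and $\mathcal I$ is random.

### 3.1 Optimality on all unobserved edges

We assume that making the indegrees more unequal does not make a graph less likely.

**Assumption 3.1** The probability of each graph is $W(d_1,\dots,d_p)$, where $W$ is symmetric and Schur-convex:
$$
W(i+1,j-1,d_3,\dots,d_p)\ge W(i,j,d_3,\dots,d_p)\qquad(1\le j\le i\le p-2).\tag{3.1}
$$
We call the law *strict* if $W>0$ and all these inequalities are strict.

**Lemma 3.2** *The distributional hypotheses of Theorem 2.2 imply Assumption 3.1 with a strict law.*

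Assumption 3.1 is preserved by mixing and by reweighting with any function of the total number of edges. It therefore includes models with dependent columns.

**Definition 3.3** The *smoothed OIP* (S-OIP) gives column $a$ the score $(x_a+1)/(n_a+2)$, which is Laplace's rule of succession. For a fixed $k_0\in\mathcal I$, the *equalized OIP* (E-OIP) discards the entries $E[k_0,a]$ with $a\notin\mathcal I$. It scores each column by the mean of its remaining $n-1$ observed entries.

The S-OIP orders the columns as the OIP does, except that it breaks some ties at the scores 0 and 1.

**Theorem 3.4** *Under Assumption 3.1 the following hold almost surely.*

1. *For every GBP $\Theta$, including those constructed with knowledge of $W$,*
$$
\mathbb E[AUC(\Theta)\mid E_X,K]\le\mathbb E[AUC(\Theta_{\text{S-OIP}})\mid E_X,K].
$$
2. *We have $\mathbb E[AUC(\Theta_{\rm OIP})\mid E_X,K]\ge1/2$. For a strict law, the inequality is strict whenever $0<K<N$ and $x_a$ is non-constant on at least one of $\mathcal I$ and $\mathcal I^c$.*

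*In particular, every strict law satisfies $\mathbb E[AUC(\Theta_{\rm OIP})]>1/2$ on all of $S_2$.*

**Remark 3.5** The proof shows that the S-OIP ranks entries in order of posterior edge probability. For every $t$, it therefore also maximizes the expected number of true edges among the top $t$ predictions.

### 3.2 Conditioning on the unobserved edges

Theorem 2.2 conditions on $E_Y$. Whether this form extends to $S_2$ depends on the unobserved edge densities in the two groups of columns,
$$
\rho_{\mathcal I}=\frac{\sum_{a\in\mathcal I}y_a}{nm},\qquad
\rho_{\mathcal I^c}=\frac{\sum_{a\notin\mathcal I}y_a}{m(m-1)}.
$$

**Theorem 3.6** *Let $M_Y$ be a realization of $E_Y$ for which $y_a$ is non-constant on at least one of $\mathcal I$ and $\mathcal I^c$.*

1. *If $\rho_{\mathcal I}=\rho_{\mathcal I^c}$, then $\mathbb E[AUC(\Theta_{\rm OIP})\mid E_Y=M_Y]>1/2$ for every strict law.*
2. *If $\rho_{\mathcal I}\ne\rho_{\mathcal I^c}$, then $\mathbb E[AUC(\Theta_{\rm OIP})\mid E_Y=M_Y]<1/2$ for some latent network model.*
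3. *In both cases, $\mathbb E[AUC(\Theta_{\text{E-OIP}})\mid E_Y=M_Y]>1/2$ for every strict law.*

*Moreover, the conclusion of Theorem 2.2 holds for every strict law.*

The literal extension of Theorem 2.2 to $S_2$ is thus false. Part 3 shows that the only obstruction is the difference of one observation between the two groups of columns.

### 3.3 Arbitrary graphs

Now let $G$ be fixed, and let $\mathcal I$ be a uniformly random set of $n$ nodes. This is how Richter et al. split their transcriptomics data. Write $\langle\cdot\rangle$ for the average over unordered pairs of distinct nodes, and put
$$
f=\frac np,\qquad d=\frac1p\sum_a d_a,\qquad \rho=\frac d{p-1},\qquad
\gamma=\frac{\langle|d_a-d_b|\rangle}{2d}.
$$
Here $\gamma\in[0,1]$ is the Gini coefficient of the indegrees. Complementing the graph leaves the AUC of the OIP unchanged, so we take $\rho\le1/2$. Finally, let
$$
\omega(t)=\min\{t,\sqrt t\},\qquad \omega_0=\omega(fd).
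$$

**Theorem 3.7** *There are absolute constants $c,C>0$ such that, for every directed graph with $1\le d\le(p-1)/2$ and every $2\le n\le p/2$,*
$$
\mathbb E[AUC(\Theta_{\rm OIP})]\ge\frac12+c\gamma\min\{1,\gamma\omega_0\}-C\frac{\omega_0}{d},\tag{3.2}
$$
$$
\mathbb E\left|AUC(\Theta_{\rm OIP})-\frac12-\frac{\gamma}{2(1-\rho)}\right|\le\frac C{\sqrt{fd}}.\tag{3.3}
$$
*In particular, once $\gamma^2d$ exceeds an absolute constant, the expected AUC is at least $\frac12+\frac c2\gamma\min\{1,\gamma\omega_0\}$ for all these $n$.*

For example, if a fraction $\epsilon$ of the nodes have no parents, then $\gamma\ge\epsilon$. Two interventions then suffice to beat random guessing, provided $d$ is a large enough multiple of $\epsilon^{-2}$.

The next result identifies the critical value of $\gamma^2d$. Let $H$ count the marked items in $n$ draws without replacement from $p-2$ items, of which $\lfloor2d\rfloor-1$ are marked. Let $\Omega$ be the mean absolute value of a sum of $H$ independent fair signs. This quantity depends only on $(p,n,d)$ and has the same order as $\omega_0$ (Lemma A.3).

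**Theorem 3.8** *Consider a sequence of graphs with $d\to\infty$ and $\rho\le1/2$, and let $n\ge2$ satisfy $n/p\to0$.*

1. *If $\gamma^2d\to\theta\in(0,\infty)$, then*
$$
\mathbb E[AUC(\Theta_{\rm OIP})]\ge\frac12+\big(3\theta-1+o(1)\big)\frac{\Omega}{4(1-\rho)d}.\tag{3.4}
$$
2. *For every $\theta\in(0,\infty)$ there is such a sequence of acyclic, transitively closed graphs for which equality holds in (3.4), for every admissible choice of $n$.*

*Consequently, the expected AUC is eventually greater than $1/2$ whenever $\liminf\gamma^2d>1/3$, and $1/3$ cannot be replaced by a smaller number.*

**Remark 3.9** For Erdős–Rényi graphs with $d\to\infty$ and $\rho\to0$, the central limit theorem gives $\gamma^2d\to1/\pi$ in probability. Since $\sqrt{\pi/3}<1.03$, a Gini coefficient three percent above the Erdős–Rényi value suffices, whatever the rest of the graph looks like. On the other hand, part 2 shows that the OIP can lose to random guessing on a transitively closed graph with non-constant indegrees.

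## 4 Transitive closures of random graphs

Richter et al. simulate the transitive closure of a random directed graph with independent edges of probability $\alpha/p$, where $\alpha\in(0,1)$. The columns are dependent and the mean indegree stays bounded, so this model needs a separate argument.

Let $D$ have the shifted Borel law
$$
\mathbb P[D=k]=e^{-\alpha(k+1)}\alpha^k(k+1)^{k-1}/k!,\qquad k\ge0.
$$
Given $D$, let $\mathsf x$ be binomial with parameters $D$ and $f_0\in(0,1)$, and put $\mathsf y=D-\mathsf x$. Let $(\mathsf x',\mathsf y')$ be an independent copy of $(\mathsf x,\mathsf y)$.

**Proposition 4.1** *In this model, let $\mathcal I$ be independent of the graph, with $p\to\infty$ and $n/p\to f_0$. Then, in probability,*
$$
AUC(\Theta_{\rm OIP})\longrightarrow\frac12+\frac{\mathbb E[(\mathsf y-\mathsf y')\operatorname{sgn}(\mathsf x-\mathsf x')]}{4\,\mathbb E[\mathsf y]}>\frac12 .
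$$

## 5 Discussion

Under Assumption 3.1, a CSL method can outperform the S-OIP in expectation only by using information beyond the observed graph. On an arbitrary graph with $fd$ large, an AUC of about $\frac12+\frac{\gamma}{2(1-\rho)}$ is available from response frequencies alone. Both facts help in deciding how much credit a CSL method deserves for its AUC.

Three limitations remain. We have not optimized the constants in Theorem 3.7. The sharp constant $1/3$ is proved only for $n/p\to0$; for a fixed sampling fraction we have only the sufficient condition of Theorem 3.7. Finally, optimality is proved only under Assumption 3.1, and on transitively closed graphs predictors that exploit transitivity may do better.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

Let $\mu_J$ be the probability that $J$ specified entries of a column all equal 1. Let $\kappa_J>0$ be the covariance of two further entries given this event. Then $\mu_0=1$, $\mu_1=q$ and
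$$
\mu_{J+2}=\mu_J\kappa_J+\mu_{J+1}^2/\mu_J.
$$
By induction, $\mu_J$ is positive and does not depend on the column or the entries. By inclusion–exclusion, a column equals any specified vector with $i$ ones with a probability $w(i)$ that depends only on $i$.

A specified pattern with $i$ ones on $p-3$ entries has probability $e_i=w(i)+2w(i+1)+w(i+2)$. If $e_i>0$, the conditional covariance of the other two entries is
$$
\big(w(i)w(i+2)-w(i+1)^2\big)/e_i^2 .
$$
Starting from $w(p-1)>0$, downward induction on $i$ shows that $w$ is positive and that $w(i+1)/w(i)$ is strictly increasing. Hence $W=\prod_aw(d_a)$ satisfies (3.1) strictly. ∎

### A.2 Proof of Theorem 3.4

We first prove a comparison lemma.

**Lemma A.1** *Let Assumption 3.1 hold. Select $r\ge1$ entries in each of two columns $a\neq b$, and let $Z_a,Z_b$ count the edges among them. Let $\mathcal F$ be generated by all unselected entries of $E$, and put $u_a=d_a-Z_a$ and $u_b=d_b-Z_b$. Let $h(i,j)$ be $\mathcal F$-measurable and antisymmetric, with $h(i,j)\ge0$ for $i>j$. Then*
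$$
\mathbb E[h(Z_a,Z_b)\mid\mathcal F]\ge0\quad\text{on }\{u_a\ge u_b\}.
$$
*For a strict law, the inequality is strict where $u_a>u_b$ and $h$ does not vanish identically on $\{0,\dots,r\}^2$.*

*Proof* Up to a positive factor, the conditional expectation equals
$$
\sum_{i>j}h(i,j)\binom ri\binom rj\big[W(u_a+i,u_b+j,\dots)-W(u_a+j,u_b+i,\dots)\big].
$$
If $u_a=u_b$, each bracket vanishes by symmetry. If $u_a>u_b$, the two pairs of arguments have the same sum, and the first has the strictly larger absolute difference. Up to order, the first therefore arises from the second by one or more transfers as in (3.1). ∎

*Proof of Theorem 3.4* Condition on $E_X$ and $K=k$, where $0<k<N$. The law is invariant under permutations within a column. All unobserved entries of column $a$ therefore have the same conditional edge probability $\pi_a$.

Put $\tilde x_a=x_a+\frac12\mathbf 1\{a\in\mathcal I\}$. We claim that
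$$
\tilde x_a\ge\tilde x_b\ \Longrightarrow\ \pi_a\ge\pi_b.\tag{A1}
$$
Select $r=\min\{m_a,m_b\}$ unobserved entries in each of the two columns. If the columns belong to the same group, then $u_a=x_a$ and $u_b=x_b$. Otherwise the column in $\mathcal I$ has one unselected unobserved entry, so its $u$ is within $1/2$ of its $\tilde x$, while the other column has $u=\tilde x$. In both cases $\tilde x_a\ge\tilde x_b$ implies $u_a\ge u_b$.

Let $K'$ count the unselected unobserved edges, and apply Lemma A.1 with
$$
h(i,j)=(i-j)\mathbf 1\{i+j+K'=k\}.
$$
Since $\mathbb E[h(Z_a,Z_b)\mid E_X]=r(\pi_a-\pi_b)\,\mathbb P[K=k\mid E_X]$, this proves (A1).

Suppose further that the law is strict, that $a$ and $b$ belong to the same group, and that $x_a>x_b$. Then $K'$ takes every value in $\{0,\dots,N-2r\}$ with positive probability given $E_X$. One of these values satisfies $1\le k-K'\le2r-1$, and for it $h\not\equiv0$. Hence $\pi_a>\pi_b$.

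For $0\le j\le n-1$ we have
$$
\frac{j+1}{n+2}<\frac{j+1}{n+1}<\frac{j+2}{n+2},\qquad
\frac jn\le\frac j{n-1}\le\frac{j+1}n .
$$
So the S-OIP orders the columns exactly as $\tilde x$ does, and $R_a>R_b$ implies $\tilde x_a>\tilde x_b$. Writing $\pi_e=\pi_a$ for an entry $e$ of column $a$, every GBP satisfies
$$
\mathbb E[T\mid E_X,K=k]=\sum_{\{e,e'\}}(\pi_e-\pi_{e'})\operatorname{sgn}(\Theta[e]-\Theta[e'])
\le\sum_{\{e,e'\}}|\pi_e-\pi_{e'}|.
$$
By (A1), the S-OIP attains equality. For the OIP every summand is non-negative, and some summand is positive under the conditions of part 2. The denominator in (2.1) is fixed by $K$, so both parts follow. For a strict law, the conditions of part 2 hold with positive probability, which gives the last assertion. ∎

### A.3 Proof of Theorem 3.6

Throughout we condition on $E_Y=M_Y$. By (2.1), it suffices to determine the sign of $\mathbb E[T]$.

*Part 1.* Put $\sigma_a=\sum_\ell m_\ell\operatorname{sgn}(R_a-R_\ell)$. By antisymmetry, $T=\sum_ay_a\sigma_a$ and $\sum_am_a\sigma_a=0$. For $a,b$ in the same group,
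$$
\sigma_a-\sigma_b=2m_a\operatorname{sgn}(x_a-x_b)+\sum_{\ell\ne a,b}m_\ell\Big[\operatorname{sgn}\Big(\frac{x_a}{n_a}-R_\ell\Big)-\operatorname{sgn}\Big(\frac{x_b}{n_a}-R_\ell\Big)\Big].
$$
This is antisymmetric in $(x_a,x_b)$ and positive for $x_a>x_b$. Applying Lemma A.1 to the observed entries of the two columns shows that $y_a>y_b$ implies $\mathbb E\sigma_a>\mathbb E\sigma_b$.

Let $\bar\rho$ be the common density. Then $\bar\rho m_a$ is the mean of $y$ over the group containing $a$. Therefore
$$
\mathbb E[T]=\sum_a(y_a-\bar\rho m_a)\,\mathbb E\sigma_a
=\sum_{\mathcal J\in\{\mathcal I,\mathcal I^c\}}\frac1{|\mathcal J|}\sum_{\{a,b\}\subset\mathcal J}(y_a-y_b)(\mathbb E\sigma_a-\mathbb E\sigma_b)>0.
$$

*Part 2.* First let all entries be independent Bernoulli$(q)$ variables. Pairs of columns in the same group contribute zero to $\mathbb E[T]$. Put $\chi(q)=\mathbb E\operatorname{sgn}(R_a-R_b)$ for $a\notin\mathcal I$ and $b\in\mathcal I$. Then
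$$
\mathbb E[T]=nm^2(m-1)(\rho_{\mathcal I^c}-\rho_{\mathcal I})\,\chi(q).
$$
As $q\to0$, we have $\chi(q)=nq-(n-1)q+O(q^2)$, which is positive for small $q$. Complementation gives $\chi(1-q)=-\chi(q)$. Hence $\mathbb E[T]<0$ for some $q\in(0,1)$.

Now take the latent network model with $z_a$ uniform on $\{q-\epsilon,q+\epsilon\}$. The conditional expectation of $T$ is continuous at $\epsilon=0$, so it is negative for small $\epsilon>0$.

*Part 3.* Select in each column the $n-1$ entries used by the E-OIP. Then $u_a=y_a$ for $a\in\mathcal I$, and $u_a=y_a+E[k_0,a]$ otherwise. The pair $\{a,b\}$ contributes
$$
m_am_b\,(y_a/m_a-y_b/m_b)\operatorname{sgn}(Z_a-Z_b)
$$
to $T$. Suppose that $y_a/m_a>y_b/m_b$. If $b\notin\mathcal I$, then $y_a\ge y_b+1\ge u_b$. If $b\in\mathcal I$, then $y_a\ge y_b=u_b$, because $(y_b-1)/(m-1)\le y_b/m$. Thus $u_a\ge u_b$, and Lemma A.1 with $h(i,j)=\operatorname{sgn}(i-j)$ shows that the contribution has non-negative mean. For two columns in the same group with $y_a>y_b$, the event $u_a>u_b$ has positive probability, so the mean is positive.

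Finally, apply Lemma A.1 with the same $h$ to all observed entries of two columns in $\mathcal I^c$. It gives $\mathbb E[T_{ab}]>0$ if $y_a\ne y_b$, and $T_{ab}=0$ otherwise. Summing over these pairs gives the conclusion of Theorem 2.2. ∎

### A.4 Two lemmas on sampling without replacement

From now on, $c$ and $C$ denote positive absolute constants that may change between occurrences. The function $\omega$ is increasing and concave, and $\omega(\lambda t)\le\max\{\lambda,\sqrt\lambda\}\,\omega(t)$.

Let $D_1,\dots,D_P$ be a uniformly random ordering of $P$ numbers in $\{-1,0,1\}$. Suppose that their sum is $\Delta$ and that $v$ of them are non-zero. For $1\le n<P$, put
$$
\phi=\frac nP,\quad Q_t=\sum_{i\le t}D_i,\quad H_t=\sum_{i\le t}|D_i|,\quad
\psi=\psi(\Delta,v)=\mathbb E[(\Delta-Q_n)\operatorname{sgn}Q_n].
$$
We use Theorem 4 of Hoeffding (1963): a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. In particular $\operatorname{Var}Q_n\le\phi v$. Together with $\mathbb E|Q_n|\le\phi v$, this gives
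$$
\mathbb E|Q_n-\phi\Delta|\le2\omega(\phi v).\tag{A2}
$$

The first lemma rests on a telescoping identity similar to the discrete Tanaka formula.

**Lemma A.2** *We have*
$$
\psi=(P-n)\sum_{t=0}^{n-1}\frac{\mathbb E[(\Delta^2-v+H_t)\mathbf 1\{Q_t=0\}]}{(P-t)(P-t-1)}.\tag{A3}
$$
*If $\phi\le2/3$, then also*
$$
|\mathbb E\operatorname{sgn}Q_n|\le3\phi|\Delta|,\qquad \psi\le3\phi\Delta^2,\tag{A4}
$$
$$
\psi\ge\frac{c\,\Delta^2}{|\Delta|+1/\phi+\sqrt{v/\phi}}-2\omega(\phi v).\tag{A5}
$$

*Proof* Since the steps lie in $\{-1,0,1\}$,
$$
\operatorname{sgn}Q_n=\sum_{t=0}^{n-1}D_{t+1}\big(\mathbf 1\{Q_t=0\}+\mathbf 1\{Q_{t+1}=0\}\big).
$$
By exchangeability, $\mathbb E[D_{t+1}\mid Q_{t+1},D_P]=Q_{t+1}/(t+1)$. So the terms with the second indicator have mean zero, also after multiplication by $D_P$. Given $D_1,\dots,D_t$ with $Q_t=0$, the means of $D_{t+1}$ and $D_{t+1}D_P$ are
$$
\frac{\Delta}{P-t}\qquad\text{and}\qquad\frac{\Delta^2-v+H_t}{(P-t)(P-t-1)}.
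$$
As $\psi=(P-n)\mathbb E[D_P\operatorname{sgn}Q_n]$, this proves (A3). It also gives
$$
\mathbb E\operatorname{sgn}Q_n=\Delta\Lambda,\qquad \psi=\Delta^2\Lambda-\mathbb E|Q_n|,\qquad
\Lambda:=\sum_{t=0}^{n-1}\frac{\mathbb P[Q_t=0]}{P-t}.
$$
Now (A4) follows from $\Lambda\le n/(P-n)\le3\phi$.

For (A5) we may assume $v\ge1$. In (A3), the ratio $(P-n)/(P-t-1)$ lies in $[1-\phi,1]$. Hence $\psi\ge((1-\phi)\Delta^2-v)\Lambda$, which rearranges to
$$
\Lambda\ge\frac{\mathbb E|Q_n|}{\phi\Delta^2+v}.
$$
If $\phi\Delta^2\ge v$, then $\mathbb E|Q_n|\ge\phi|\Delta|$ gives $\Delta^2\Lambda\ge|\Delta|/2$.

If $\phi\Delta^2<v$, we use
$$
\mathbb EQ_n^2=\phi v+\frac{n(n-1)}{P(P-1)}(\Delta^2-v)\ge\frac{\phi v}3,\qquad
\mathbb EQ_n^4\le C\big(\phi v+(\phi v)^2\big).
$$
The second bound follows from Hoeffding's comparison and $(\mathbb EQ_n)^2\le\phi v$. Hölder's inequality gives
$$
\mathbb E|Q_n|\ge(\mathbb EQ_n^2)^{3/2}(\mathbb EQ_n^4)^{-1/2}\ge c\,\omega(\phi v),
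$$
and so $\Lambda\ge c/\max\{1/\phi,\sqrt{v/\phi}\}$.

In both cases (A5) follows from (A2) and the identity
$$
\psi=(1-\phi)\Delta^2\Lambda-\mathbb E[(Q_n-\phi\Delta)\operatorname{sgn}Q_n].\qquad∎
$$

Let $U(k)$ be the mean absolute value of a sum of $k$ independent fair signs, and put $\Omega(v)=\mathbb E\,U(H_n)$.

**Lemma A.3**

1. *If $v+2\le P$, then $\psi(\Delta,v+2)\le\psi(\Delta,v)$.*
2. *We have $c\,\omega(\phi v)\le\Omega(v)\le\omega(\phi v)$.*
3. *Along any sequence with $\phi\to0$, $v_0\to\infty$, $v_0\le P$, $v/v_0\to1$ and $\Delta^2=O(v)$,*
$$
\psi(\Delta,v)=\big(\Delta^2/v_0-1+o(1)\big)\,\Omega(v_0).
$$

*Proof* 1. By symmetry, assume $\Delta\ge0$. Replace two zeros by $+1$ and $-1$. The sample sum changes only if exactly one of these two items is drawn. On that event, an independent fair sign is added to the sum $Q'$ of $n-1$ draws from the other items. This does not decrease the mean absolute value, and it changes the mean sign by $\frac12(\mathbb P[Q'=-1]-\mathbb P[Q'=1])$.

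This change is non-positive. Indeed, with $v_\pm=(v\pm\Delta)/2$, we have $\binom{v_+}{k+1}\binom{v_-}k\ge\binom{v_+}k\binom{v_-}{k+1}$ for all $k$. The claim follows from $\psi=\Delta\,\mathbb E\operatorname{sgn}Q_n-\mathbb E|Q_n|$.

2. The upper bound follows from $U(k)\le\sqrt k\le k$. The sum of $H_n$ signs has second moment $\phi v$ and fourth moment at most $3\mathbb EH_n^2\le3(\phi v+(\phi v)^2)$. Hölder's inequality gives the lower bound.

3. Let $\psi_k$ be the conditional mean of $(\Delta-Q_n)\operatorname{sgn}Q_n$ given $H_n=k$. For $k<v$, apply (A3) to the $v$ non-zero items:
$$
\psi_k=(v-k)\sum_{t<k}\frac{(\Delta^2-v+t)\,\tilde q_t}{(v-t)(v-t-1)}.
$$
Here $\tilde q_t$ is the probability that $t$ draws from these items sum to zero. Let $q_t$ be the corresponding probability for independent fair signs, so that $U(k)=\sum_{t<k}q_t$. Both probabilities vanish for odd $t$, and for $2i\le v/2$ and large $v$,
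$$
\frac{\tilde q_{2i}}{q_{2i}}=\prod_{r=0}^{i-1}\frac{(v-2r)^2-\Delta^2}{(v-2r)(v-2r-1)}.
$$
Put $\delta=2\phi+v^{-1/4}$, which tends to zero. For $2i\le\delta v$, each factor is $1+O(1/v)$, so the product is $1+O(\delta)$. Uniformly in $k\le\delta v$, we obtain
$$
\psi_k=\big(\Delta^2/v-1+O(\delta)\big)U(k).
$$
For all $k\le v$, both $|\psi_k|$ and $U(k)$ are at most $|\Delta|+\sqrt k=O(\sqrt v)$. Chebyshev's inequality gives $\mathbb P[H_n>\delta v]\le4\phi/(\delta^2v)=o(\phi)$. The values $k>\delta v$ therefore contribute $o(\phi\sqrt v)=o(\omega(\phi v))$. By part 2, $\psi=(\Delta^2/v-1+o(1))\Omega(v)$.

Finally, couple the two populations so that one set of non-zero items contains the other. The triangle inequality and part 2 give $|\Omega(v)-\Omega(v_0)|\le\omega(\phi|v-v_0|)=o(\Omega(v_0))$. ∎

### A.5 Proof of Theorem 3.7

After enlarging $C$, we may assume $p\ge8$. Put $P=p-2$, so that $f\le\phi\le\min\{2f,2/3\}$. Write $g=\langle|d_a-d_b|\rangle=2\gamma d$.

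**Step 1: the denominator.** Define
$$
A=AUC(\Theta_{\rm OIP})-\frac12,\qquad
A^\circ=\frac{T}{2N^2\rho(1-\rho)}=\frac{\langle T_{ab}/m\rangle}{4(1-f)(1-\rho)d}.\tag{A6}
$$
Let $\zeta$ be the fraction of all edges that lie in observed rows. Then $\hat\rho:=K/N=\rho(1-\zeta)/(1-f)$ and $A^\circ=A\,\hat\rho(1-\hat\rho)/(\rho(1-\rho))$. As $t(1-t)$ is 1-Lipschitz on $[0,1]$,
$$
|A-A^\circ|\le4|A|\,|\zeta-f|\le2|\zeta-f|.\tag{A7}
$$
Each row holds at most a fraction $1/d$ of the edges, and $\mathbb E\zeta=f$. Hence
$$
\operatorname{Var}\zeta\le f/d,\qquad
\mathbb E|\zeta-f|\le\min\{2f,\sqrt{f/d}\}\le2\omega_0/d.\tag{A8}
$$

**Step 2: one pair of columns.** Fix $a\ne b$ and consider the $P$ numbers $E[k,a]-E[k,b]$ with $k\ne a,b$. Define $\Delta$, $v$ and $\psi$ for this population. Then
$$
|\Delta-(d_a-d_b)|\le1,\qquad v\le d_a+d_b.
$$
Let $Q$ be the sum of these numbers over $k\in\mathcal I\setminus\{a,b\}$, and let $s=\operatorname{sgn}(R_a-R_b)$. The quantity $(m_by_a-m_ay_b)/m$ is within 1 of $y_a-y_b$, which is within 1 of $\Delta-Q$. Thus
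$$
|T_{ab}/m-(\Delta-Q)s|\le2.\tag{A9}
$$
The inequalities $j/n\le j/(n-1)\le(j+1)/n$ show that, whichever of $a,b$ lie in $\mathcal I$,
$$
Qs\ge0,\qquad\text{and}\qquad s=\operatorname{sgn}Q\ \text{ if }|Q|\ge2.\tag{A10}
$$

Let $J=|\mathcal I\cap\{a,b\}|$, so that $\mathbb P[J\ge1]\le2f$. Given $J=j$, the variable $Q$ has the law of $Q_{n-j}$.

On $\{J=0\}$ we have $s=\operatorname{sgn}Q$. With $\eta=E[b,a]-E[a,b]$, this gives
$$
\mathbb E[\mathbf 1\{J=0\}\,T_{ab}/m]=\kappa\,(\psi+\eta\,\mathbb E\operatorname{sgn}Q_n),\qquad
\kappa=(1-1/m)\,\mathbb P[J=0].\tag{A11}
$$
Here $\kappa\ge1/12$ and $1-\kappa\le3f$. Also $|\mathbb E\operatorname{sgn}Q_n|\le\min\{1,\phi v\}\le\omega(\phi v)$.

Next let $j\in\{1,2\}$ with $j<n$, and put $\phi_j=(n-j)/P\in[f/3,2f]$. If $\Delta s<0$, then $\Delta Q\le0$ by (A10), and so $\phi_j|\Delta|\le|Q-\phi_j\Delta|$. Therefore
$$
(\Delta-Q)s=(1-\phi_j)\Delta s-(Q-\phi_j\Delta)s\ge-(1+1/\phi_j)\,|Q-\phi_j\Delta|.
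$$
By (A2) and (A9), the event $\{J=j\}$ contributes at least $-C\omega(fv)-Cf$ to $\mathbb E[T_{ab}/m]$. In the remaining case $j=n=2$, we have $Q=0$ and $\mathbb P[J=2]\,|\Delta|\le f$, so the same bound holds.

Combining these estimates with (A5) gives
$$
\mathbb E[T_{ab}/m]\ge\frac{c\,\Delta^2}{|\Delta|+1/f+\sqrt{v/f}}-C\omega(fv)-Cf.\tag{A12}
$$

**Step 3: proof of (3.2).** Since $\langle v\rangle\le2d$, concavity gives
$$
\langle\omega(fv)\rangle\le2\omega_0,\qquad \langle1/f+\sqrt{v/f}\rangle\le3d/\omega_0.
$$
Also $f\le\omega_0$, because $d\ge1$. If $g\ge2$, then $\langle|\Delta|\rangle\ge g-1\ge\gamma d$. By Cauchy–Schwarz, the first term of (A12) then has average at least
$$
\frac{c\,\langle|\Delta|\rangle^2}{\langle|\Delta|\rangle+3d/\omega_0}\ge c\,d\gamma\min\{1,\gamma\omega_0\}.
$$
If $g<2$, then $d\gamma^2\omega_0\le\omega_0$, so this last expression can be absorbed in the error term. In both cases,
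$$
\langle\mathbb E[T_{ab}/m]\rangle\ge c\,d\gamma\min\{1,\gamma\omega_0\}-C\omega_0.
$$
Now (A6)–(A8) give (3.2). The last assertion of the theorem follows because $\omega_0\le\sqrt d$.

**Step 4: proof of (3.3).** The bound is trivial for $fd<1$, so let $fd\ge1$. By (A10),
$$
f|\Delta|\,\mathbf 1\{\Delta s\le0\}\le1+|Q-f\Delta|.
$$
Together with (A9), this gives
$$
\big|T_{ab}/m-(1-f)|d_a-d_b|\big|\le3+|Q-f\Delta|+\frac2f\big(1+|Q-f\Delta|\big).
$$
Unconditionally, $Q$ is the sum of $n$ draws from the population padded with two zeros. Hence $\mathbb E|Q-f\Delta|\le\sqrt{fv}$. Averaging over pairs and using (A6), we obtain
$$
\mathbb E\Big|A^\circ-\frac\gamma{2(1-\rho)}\Big|\le\frac Cd\Big(\frac1f+\sqrt{\frac df}\Big)\le\frac C{\sqrt{fd}}.
$$
By (A7) and (A8), the same bound holds for $A$. ∎

### A.6 Proof of Theorem 3.8

We keep the notation of Appendix A.5. Put $v_0=\lfloor2d\rfloor-1\le P$. Then $\Omega=\Omega(v_0)$, which has the order of $\omega_0$. The hypotheses give
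$$
g/\sqrt d\to2\sqrt\theta,\qquad f\sqrt d/\omega_0=\max\{d^{-1/2},\sqrt f\}\to0.
$$

**Step 1: reduction to $\psi$.** By (A2) and (A9), both $|\psi|$ and $\mathbb E[|T_{ab}|/m\mid J]$ are at most $2+|\Delta|+C\omega(fv)$. With (A4), (A11) and $\mathbb P[J\ge1]\le2f$, this gives
$$
\Big|\frac{\mathbb E[T_{ab}/m]}{1-f}-\psi\Big|\le Cf\big(1+|\Delta|+\omega(fv)\big).
$$
The right side has average $O(f(1+g+\omega_0))=o(\omega_0)$.

For the denominator, note that $|T_{ab}|/m\le|d_a-d_b|+x_a+x_b+1$ and $\langle x_a+x_b\rangle=2d\zeta$. Thus $|A^\circ|\le(g+1)/d+2\zeta$. By (A7),
$$
|A|\le(g+1)/d+2f+4|\zeta-f|.
$$
Inserting this into the first inequality of (A7) and using (A8) yields
$$
\mathbb E|A-A^\circ|\le o(\omega_0/d)+16f/d=o(\omega_0/d).
$$
We conclude that
$$
4(1-\rho)d\;\mathbb E[A]=\langle\psi\rangle+o(\Omega).\tag{A13}
$$

**Step 2: a lower bound for each pair.** Put $\xi=|\Delta|/\sqrt{2d}$, $\nu=\max\{1,v/d\}$, $\beta=3\sqrt{2\theta}$ and $L=2\beta+1$. We have $1/\phi+\sqrt{v/\phi}\le2\nu d/\omega_0$ and $\omega_0\le\sqrt{fd}$. So (A5) gives
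$$
\psi/\Omega\ge c\min\{\xi/\sqrt f,\ \xi^2/\nu\}-C\nu .
$$
Eventually $c/\sqrt f\ge L$, and always $c\xi^2/\nu\ge L\xi-L^2\nu/(4c)$. Hence, for a constant $B$ depending only on $\theta$,
$$
\psi/\Omega\ge L\xi-B\nu.\tag{A14}
$$

Call a pair *regular* if $d_a+d_b\le2d+d^{3/4}$. We claim that, uniformly over pairs and over $t\in[0,\beta]$,
$$
\psi/\Omega\ge2t\xi-t^2-1-o(1)-B\nu\,\mathbf 1\{\text{irregular}\}.\tag{A15}
$$
For irregular pairs this follows from (A14). For regular pairs $\nu\le3$, so it also follows from (A14) when $\xi\ge3B$.

Consider a regular pair with $\xi<3B$. Let $v^*$ be the largest integer with the parity of $\Delta$ that is at most $\min\{P,2d+d^{3/4}\}$. Then $v\le v^*$ and $v^*/v_0\to1$. Parts 1 and 3 of Lemma A.3 give
$$
\psi/\Omega\ge\psi(\Delta,v^*)/\Omega=\xi^2-1+o(1).
$$
The error is uniform, since the lemma applies along every sequence of such pairs. As $\xi^2\ge2t\xi-t^2$, this proves (A15).

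**Step 3: proof of part 1.** We have $\langle|d_a+d_b-2d|\rangle\le2g=O(\sqrt d)$. So the irregular pairs form a fraction $O(d^{-1/4})$ of all pairs. Since $\nu\le2+|d_a+d_b-2d|/d$, the last term of (A15) has average $o(1)$.

Label the nodes so that $d_1\le\dots\le d_p$, and put $t_{ab}=|a-b|/p$. The identity
$$
\sum_{a<b}(b-a)(d_b-d_a)=p\sum_a\Big(a-\frac{p+1}2\Big)d_a=\frac p2\sum_{a<b}(d_b-d_a)
$$
gives $\langle t_{ab}|d_a-d_b|\rangle=g/2$, and hence $\langle t_{ab}\xi\rangle\to\sqrt{\theta/2}$. Moreover $\langle t_{ab}^2\rangle=(p+1)/(6p)$. Taking $t=\beta t_{ab}$ in (A15) and averaging, we obtain
$$
\langle\psi\rangle/\Omega\ge\beta\sqrt{2\theta}-\beta^2/6-1-o(1)=3\theta-1-o(1).
$$
With (A13), this proves (3.4).

**Step 4: proof of part 2.** For a large integer $r$, put $h=\lfloor3\sqrt{\theta r}\rfloor$. Form a block with $2r$ ordered sources. For each $i\in\{-h,\dots,h\}$, add $r^2$ sinks whose parents are the first $r+i$ sources. Let $G$ consist of $r$ disjoint copies of this block. It has no directed path of length two, so it is acyclic and transitively closed.

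The sources form a fraction $O(r^{-3/2})$ of the nodes. The sink indegrees are uniform on $\{r-h,\dots,r+h\}$. Hence $d\sim r$, $\rho\to0$, $g\sim2h/3$ and $\gamma^2d\to\theta$.

For two sinks in different blocks, $\Delta=d_a-d_b=O(\sqrt r)$ and $v=d_a+d_b\sim v_0$. These pairs form a fraction $1-o(1)$ of all pairs, and the average of $\Delta^2$ over them is $2h(h+1)/3\sim6\theta r$. By part 3 of Lemma A.3, they contribute $(3\theta-1+o(1))\Omega$ to $\langle\psi\rangle$.

For the other pairs we use $\psi\le3\phi\Delta^2$. Pairs containing a source form a fraction $O(r^{-3/2})$ and have $\Delta^2=O(r^2)$. Pairs of sinks in the same block form a fraction $O(1/r)$ and have $\Delta^2=O(r)$. Together they contribute at most $O(f\sqrt r)=o(\Omega)$. Thus $\langle\psi\rangle\le(3\theta-1+o(1))\Omega$, and (A13) gives equality in (3.4).

For the final assertion, pass to subsequences along which $\gamma^2d$ converges in $(1/3,\infty]$. Part 1 covers finite limits, and Theorem 3.7 covers the infinite limit. Part 2 with $\theta<1/3$ shows that the constant cannot be lowered. ∎

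### A.7 Proof of Proposition 4.1

The law of the graph is invariant under relabelling, so we may take $\mathcal I$ uniformly random. We use the standard branching-process coupling for subcritical random directed graphs (see Karp 1990). The ancestor sets of finitely many fixed nodes are disjoint with probability tending to one, and their sizes converge jointly to independent copies of $D$. Each size is dominated by the total progeny of a Galton–Watson process with Binomial$(p,\alpha/p)$ offspring, so all its moments are bounded in $p$.

It follows that, for any four fixed nodes, the triples $(x_a,y_a,\mathbf 1\{a\in\mathcal I\})$ converge jointly to independent copies of $(\mathsf x,\mathsf y,\iota)$. Here $\iota$ is Bernoulli$(f_0)$ and independent of $(\mathsf x,\mathsf y)$. For bounded $x_a,x_b$ and large $n$,
$$
\operatorname{sgn}(R_a-R_b)=\operatorname{sgn}(x_a-x_b)+\mathbf 1\{x_a=x_b>0\}\big(\mathbf 1\{a\in\mathcal I\}-\mathbf 1\{b\in\mathcal I\}\big).
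$$
By the independence of $\iota$, the second term contributes zero to the limiting mean of $T_{ab}/m$.

Put $\tau=\mathbb E[(\mathsf y-\mathsf y')\operatorname{sgn}(\mathsf x-\mathsf x')]$. The bound $|T_{ab}|/m\le d_a+d_b$ gives uniform integrability, so the first two moments of $\langle T_{ab}/m\rangle$ converge to $\tau$ and $\tau^2$. Thus $\langle T_{ab}/m\rangle\to\tau$ in probability. In the same way, $K/p\to\mathbb E[\mathsf y]>0$. Substituting into (2.1) gives the stated limit.

It remains to show that $\tau>0$. The sequence $w(k)=k!\,\mathbb P[D=k]$ is strictly log-convex, because $(k-1)\log(k+1)$ is strictly convex on $[0,\infty)$. The joint law of $(\mathsf x,\mathsf y)$ is
$$
\pi(i,j)=w(i+j)\,\frac{f_0^{\,i}(1-f_0)^j}{i!\,j!}.
$$
Hence $\pi(i,j)\pi(i',j')>\pi(i,j')\pi(i',j)$ whenever $i>i'$ and $j>j'$. Therefore
$$
\tau=2\sum_{i>i',\ j>j'}(j-j')\big[\pi(i,j)\pi(i',j')-\pi(i,j')\pi(i',j)\big]>0.\qquad∎
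$$
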